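# A short proof of the approximation guarantee for k-level capacitated facility location

Claude

*Autonomous unpublished manuscript*

**Abstract** Du, Wang and Xu showed that the metric $k$-level facility location problem with hard capacities and splittable demands has a combinatorial approximation algorithm of ratio $k+2+\sqrt{k^2+2k+5}+\varepsilon$ for every $\varepsilon>0$. Their proof is an induction built on the multiexchange local search of Zhang, Chen and Ye. We obtain the same ratio from a simpler algorithm, with a short proof that includes the single-level case and assumes no earlier result on facility location. The idea is to let the local search pay a price for every unit of capacity it uses. Two moves then suffice, and one sorting step replaces the usual analysis of an exchange forest.

**Keywords** Multilevel facility location · Hard capacities · Non-oblivious local search

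## 1 Introduction

An instance of the *$k$-level capacitated facility location problem* ($k$-CFLP) consists of a set $D$ of clients and disjoint sets $I_1,\dots,I_k$ of facilities, all lying in a metric space with distance $c$. Client $j$ has a demand $d_j>0$. Facility $i$ has an opening cost $f_i\ge0$ and a capacity $u_i>0$. Demand may be split, and it travels along *routes* $p=(i_1,\dots,i_k)\in I_1\times\dots\times I_k$ of open facilities. One unit sent from $j$ along $p$ costs
$$c_{jp}=c_{ji_1}+c_{i_1i_2}+\dots+c_{i_{k-1}i_k}.$$
If $x_{jp}$ is the amount that $j$ sends along $p$, and $y_i$ indicates whether $i$ is open, the problem is

$$
\begin{aligned}
\min\quad&\sum_i f_iy_i+\sum_{j,p}c_{jp}x_{jp}\\
\text{s.t.}\quad&\sum_p x_{jp}=d_j&&\text{for every client }j,\\
&\sum_j\sum_{p\ni i}x_{jp}\le u_iy_i&&\text{for every facility }i,\\
&x_{jp}\ge0,\quad y_i\in\{0,1\}.
\end{aligned}
$$

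We assume that the data are rational and the instance is feasible. For a solution SOL, the two sums in the objective are denoted by $F^{\rm SOL}$ and $C^{\rm SOL}$.

Three lines of earlier work are relevant.

- *Several levels without capacities.* Aardal et al. (1999) obtained ratio 3 by LP rounding, and Ageev et al. (2005) obtained ratio 3.27 combinatorially.
- *One level with capacities.* Local search was analyzed for uniform capacities by Korupolu et al. (1998) and Chudak and Williamson (1999), and for arbitrary capacities by Pál et al. (2001). Zhang et al. (2005) reached $3+2\sqrt2+\varepsilon$ with a multiexchange move. Bansal et al. (2012) improved this to $5+\varepsilon$, and later showed that the three moves add, open and close are enough (Bansal et al. 2018). These proofs for arbitrary capacities compare two solutions through an *exchange forest*. They root the forest, classify its nodes, and design separate moves for each class. Dabas (2026) gives a recent account and extension of this method.
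- *Several levels with capacities.* Du et al. (2010) remove one level at a time, solve it by the algorithm of Zhang et al., and join the pieces through transportation problems. From the bounds of Zhang et al. for exact local optima they derive, for $k\ge2$ and every feasible SOL,
$$F^{\rm ALG}+C^{\rm ALG}\le6F^{\rm SOL}+5(2k-1)C^{\rm SOL}.\tag{1}$$
Scaling the opening costs gives them ratio $h(k)+\varepsilon$ in polynomial time, where $h(k)=k+2+\sqrt{k^2+2k+5}$.

This note proves both guarantees of Du et al., for every $k\ge1$, with a simpler algorithm. It satisfies (1) when run to an exact local optimum, and it has ratio $h(k)+\varepsilon$ in polynomial time.

Most of the difficulty of the theorem lies in the single-level bound, which Du et al. quote and which we prove here. We charge facility $i$ a price proportional to $f_i/u_i$ for each unit it serves. These prices account for the facilities that are more than half full. Every other facility can double its load, so such facilities can be closed into one another. The argument needs no forest and no move that closes several facilities. The passage to $k$ levels is then one pair of triangle inequalities.

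Several ingredients are borrowed. Solving the levels separately with doubled distances is the recursion of Du et al. unrolled, and Ageev et al. split off levels in a similar way. The add move, its analysis by flow decomposition, and the use of half-empty facilities come from the work on uniform capacities cited above. The close move and its knapsack implementation are due to Pál et al., as is the idea of sorting facilities so that each relies on its neighbor in the order. The price $f_i/u_i$ is familiar from soft capacities (Jain and Vazirani 2001). Searching with a modified objective is non-oblivious local search (Khanna et al. 1998), and cost scaling follows Charikar and Guha (2005). To our knowledge, using prices to eliminate the exchange forest is new.

## 2 The algorithm

We begin with a single level $I$ of $m$ facilities, and write $f(S)=\sum_{i\in S}f_i$ and $a^+=\max\{a,0\}$. Fix rational parameters $\delta>0$ and $\varepsilon\ge0$, and set
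$$\lambda=\frac{2\delta}{\delta+2},\qquad \pi_i=\frac{\lambda f_i}{u_i},\qquad \eta=\frac{\varepsilon}{1+\varepsilon}\cdot\frac1{2m(1+3/\delta)(\delta+2)}.$$
Here $\pi_i$ is the *price* of facility $i$, and $\eta$ is a stopping tolerance.

An *assignment* $x$ sends $x_{ij}\ge0$ units from client $j$ to facility $i$, meets all demands, and has *loads* $x_i=\sum_jx_{ij}\le u_i$. Put
$$C(x)=\sum_{i,j}c_{ij}x_{ij},\qquad L(x)=\sum_i f_i\,\frac{x_i}{u_i}.$$
The *priced cost* of $x$ is $C(x)+\lambda L(x)=\sum_{i,j}(c_{ij}+\pi_i)x_{ij}$. For a set $S\subseteq I$ of sufficient capacity, let $x$ be an assignment to $S$ of least priced cost, found by minimum-cost flow. The *potential* of $S$ is
$$\Phi(S)=\delta f(S)+C(x)+\lambda L(x).$$

Moving one unit of load from facility $a$ to facility $b$ raises the priced cost by at most
$$\tau(a,b)=c_{ab}+\pi_b-\pi_a.$$
The function $\tau$ may be negative, but it satisfies the triangle inequality.

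A *plan* for closing $s\in S$ consists of amounts $0\le z_i\le u_i-x_i$ $(i\ne s)$ that sum to $x_s$. It opens the set $T(z)=\{i\notin S:z_i>0\}$, and its cost is
$$K(z)=\delta f(T(z))+\sum_i z_i\,\tau(s,i).$$
Carrying out the plan shows that
$$\Phi\big((S\cup T(z))\setminus\{s\}\big)\le\Phi(S)-\delta f_s+K(z).\tag{2}$$

The *priced search* starts from $S=I$ and has two moves.

- **add**$(t)$: replace $S$ by $S\cup\{t\}$.
- **close**$(s)$: if some plan for $s$ costs less than $\delta f_s$, take a plan $z$ whose cost is within $\eta\Phi(S)$ of the minimum, and replace $S$ by $(S\cup T(z))\setminus\{s\}$.

A move is made only if it brings the potential below $(1-\eta)\Phi(S)$. The search stops when no move does so.

**Lemma 2.1** *The priced search stops at a set $S$ such that, with $\theta=2\eta\Phi(S)$,*
$$\Phi(S\cup\{t\})\ge\Phi(S)-\theta\quad\text{for every }t\in I,\tag{3}$$
$$\delta f_s\le K(z)+\theta\quad\text{for every }s\in S\text{ and every plan }z\text{ for }s.\tag{4}$$
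*If $\varepsilon>0$, it can be implemented in time polynomial in $1/\eta$ and the encoding length of the instance and parameters.*

*Proof* No set is visited twice, so the search stops. The stopping rule gives (3), and together with (2) it gives (4).

Let $\varepsilon>0$. Each move shrinks $\Phi$ by a factor $1-\eta$, and the values of $\Phi$ are nonnegative rationals of polynomial length. Hence there are polynomially many moves. It remains to implement close$(s)$ when $\Phi(S)>0$.

We have $K(z)+\pi_sx_s=\sum_i\kappa_i(z_i)$, where $\kappa_i(z_i)$ equals $(c_{si}+\pi_i)z_i$, plus $\delta f_i$ if $i\notin S$ and $z_i>0$. Only plans for which this sum is below $\delta f_s+\pi_sx_s\le\Phi(S)$ matter. Each $\kappa_i$ is nonnegative, nondecreasing and concave. So some cheapest plan is a vertex of the polytope of plans, and has $z_i\in\{0,u_i-x_i\}$ for all $i$ except at most one, say $i_0$.

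Try every $i_0$, and round each $\kappa_i(u_i-x_i)$ up to a multiple of $\eta\Phi(S)/m$. For each such multiple up to $(1+\eta)\Phi(S)$, taken as a budget, the knapsack dynamic program finds an affordable subset of $I\setminus\{s,i_0\}$ with the most spare capacity. Send as much of $x_s$ as possible to this subset, and the rest to $i_0$ if it fits. For the right $i_0$ and budget, $i_0$ receives no more than in the cheapest plan. Thus only the rounding error, at most $\eta\Phi(S)$, is lost. □

The next lemma is the core of the paper. It is proved in Section 3.

**Lemma 2.2** *Let $F$ and $C$ be the opening and connection costs of the solution $(S,x)$ at which the priced search stops. Let $F^*$ and $C^*$ be those of any feasible single-level solution $(S^*,x^*)$. Then*
$$F+C\le(1+\varepsilon)\Big[(5+\delta)F^*+\Big(1+\frac4\delta\Big)C^*\Big].$$

For $k$ levels, put $\omega_1=\dots=\omega_{k-1}=2$ and $\omega_k=1$.

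**Algorithm 2.3**

*Input.* A $k$-CFLP instance and the parameters $\delta,\varepsilon$.

*Output.* A feasible solution ALG.

**Step 1.** *Solving the levels.* For each $\ell$, run the priced search on the single-level instance $N_\ell$ with clients $D$, facilities $I_\ell$ and metric $\omega_\ell c$. Open the facilities it returns, and call its assignment $x^\ell$.

**Step 2.** *Forming the routes.* For each client $j$ and level $\ell$, cut $[0,d_j)$ into intervals of lengths $x^\ell_{ij}$, labeled by the facilities $i\in I_\ell$. Every point now has one label from each level, and so determines a route. Let $x_{jp}$ be the length of the set of points that determine $p$.

In ALG, client $j$ sends exactly $x^\ell_{ij}$ units through each $i\in I_\ell$, so ALG is feasible. Each client uses at most $\sum_\ell|I_\ell|$ routes.

## 3 Analysis

*Proof of Lemma 2.2* Write $L=L(x)$ and $L^*=L(x^*)$. Note that $L\le F$ and $L^*\le F^*$.

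*Connection cost.* Put flow $x_{ij}$ on an *old* arc $i\to j$ and flow $x^*_{ij}$ on a *new* arc $j\to i$. This flow is conserved at clients, and its net outflow at facility $i$ is $x_i-x_i^*$. Decompose it into cycles and paths $P$ with weights $w_P>0$, where each path runs from a facility $s$ with $x_s>x_s^*$ to a facility $t$ with $x_t<x^*_t$. In particular, $t\in S^*$. Let $c(P)$ and $c^*(P)$ be the total lengths of the old and of the new arcs of $P$.

To *switch* $P$ is to decrease $x$ by $w_P$ on the old arcs of $P$ and increase it by $w_P$ on the new arcs. Switching any collection of paths and cycles gives an assignment, since loads change only at the ends of paths and stay between $x_i$ and $x_i^*$. Switching everything gives $x^*$.

By the optimality of $x$, switching a cycle cannot lower the priced cost. Switching a path $P$ from $s$ to $t$ lowers it by $w_Pg(P)$, where
$$g(P)=c(P)-c^*(P)+\pi_s-\pi_t.$$
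Fix $t\in S^*$ and switch the paths that end at $t$ and have $g(P)>0$. The result is an assignment to $S\cup\{t\}$, so by (3) the saving is at most $\delta f_t+\theta$. Summing over $t$ gives
$$G:=\sum_{\text{paths }P}w_P\,g(P)^+\le\delta F^*+m\theta.\tag{5}$$
Switching everything saves at most $G$, and therefore
$$C\le C^*+G+\lambda(L^*-L).\tag{6}$$

*Round trips.* Let $w_{st}$ be the total weight of the paths from $s$ to $t$. Put $r(s,t)=\tau(s,t)+\tau(t,s)^+$, and note that $r(s,t)\ge2c_{st}\ge0$. A path $P$ from $s$ to $t$ has $c_{st}\le c(P)+c^*(P)$, which says that $\tau(t,s)\le2c^*(P)+g(P)$. Since $\tau(s,t)=\tau(t,s)+2(\pi_t-\pi_s)$, we get
$$r(s,t)\le4c^*(P)+2g(P)^++2(\pi_t-\pi_s).$$
Multiply by $w_P$ and sum over all paths. The price differences add up to $\sum_i\pi_i(x_i^*-x_i)=\lambda(L^*-L)$, so
$$R:=\sum_{s,t}w_{st}\,r(s,t)\le4C^*+2G+2\lambda(L^*-L).\tag{7}$$

*Opening cost.* Call a facility $s\in S\setminus S^*$ *light* if $x_s\le u_s/2$. Every other $s\in S\setminus S^*$ has $f_s\le 2f_sx_s/u_s$, so those facilities cost at most $2L$ in total.

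For each $t\in S^*$, list the light facilities $s$ with $w_{st}>0$ as $s_1,\dots,s_q$, in nonincreasing order of $w_{st}$, and put $s_0=t$. Define one plan for each light facility $s$ by the following rule:

> For every $t$ whose list contains $s$, send $w_{st}$ units from $s$ to its predecessor in that list.

This is a valid plan, for three reasons.

- It moves $\sum_tw_{st}=x_s$ units, because $x_s^*=0$.
- A facility $t\in S^*$ receives at most $w_{st}\le x^*_t-x_t\le u_t-x_t$, if it receives anything.
- A light facility $s'$ receives $w_{st}$ only from lists in which $w_{st}\le w_{s't}$. In all it receives at most $\sum_tw_{s't}=x_{s'}\le u_{s'}-x_{s'}$.

Now add up the costs of these plans. Only facilities $t\in S^*\setminus S$ are opened, and each is opened in at most one plan, that of the first member $s_1$ of its list. By the triangle inequality and the ordering, the transfers along the list of $t$ cost
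$$\sum_{a=1}^qw_{s_at}\,\tau(s_a,s_{a-1})\le\sum_{a=1}^qw_{s_at}\,\tau(s_a,t)+\sum_{a=2}^qw_{s_{a-1}t}\,\tau(t,s_{a-1})^+\le\sum_{a=1}^qw_{s_at}\,r(s_a,t).$$
Since $r\ge0$, the plans together cost at most $\delta f(S^*\setminus S)+R$. Apply (4) to each plan and sum. Adding the opening costs of $S\cap S^*$ and of the facilities of $S\setminus S^*$ that are not light, we obtain
$$F\le F^*+2L+\frac{R+m\theta}{\delta}.\tag{8}$$

*Total cost.* Add (6) and (8), and use (7) and then (5). We chose $\lambda$ so that $(1+2/\delta)\lambda=2$, which makes $L$ cancel:
$$
\begin{aligned}
F+C&\le F^*+2L+\Big(1+\frac4\delta\Big)C^*+\Big(1+\frac2\delta\Big)\big(G+\lambda(L^*-L)\big)+\frac{m\theta}\delta\\
&\le(3+\delta)F^*+2L^*+\Big(1+\frac4\delta\Big)C^*+\Big(1+\frac3\delta\Big)m\theta.
\end{aligned}
$$
Here $L^*\le F^*$. Also $\Phi(S)\le(\delta+2)(F+C)$, so by the choice of $\eta$ the last term is at most $\frac{\varepsilon}{1+\varepsilon}(F+C)$. Moving it to the left proves the lemma. □

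**Theorem 3.1** *Let $k\ge1$, and let $\delta>0$ and $\varepsilon\ge0$ be rational. For every feasible solution* SOL *of the $k$-CFLP, the output of Algorithm 2.3 satisfies*
$$F^{\rm ALG}+C^{\rm ALG}\le(1+\varepsilon)\Big[(5+\delta)F^{\rm SOL}+(2k-1)\Big(1+\frac4\delta\Big)C^{\rm SOL}\Big].$$

*Proof* For a client $j$ and a route $p=(i_1,\dots,i_k)$, the triangle inequality gives $c_{i_{\ell-1}i_\ell}\le c_{ji_{\ell-1}}+c_{ji_\ell}$ and $c_{ji_\ell}\le c_{jp}$. Hence
$$c_{jp}\le\sum_{\ell=1}^k\omega_\ell\,c_{ji_\ell}\le(2k-1)\,c_{jp}.\tag{9}$$
By the left inequality, ALG costs at most the sum of the costs of the $k$ solutions found in Step 1.

Keeping only the $\ell$th facility of each route turns SOL into a feasible solution of $N_\ell$. These $k$ solutions have total opening cost $F^{\rm SOL}$. By the right inequality, their total connection cost is at most $(2k-1)C^{\rm SOL}$. Apply Lemma 2.2 to each of them and add. □

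The choice $\delta=1$, $\varepsilon=0$ gives (1). Balancing the two coefficients gives the approximation ratio.

**Corollary 3.2** *For every fixed $\varepsilon>0$ and all $k\ge1$, the $k$-CFLP has a combinatorial polynomial-time algorithm with approximation ratio $k+2+\sqrt{k^2+2k+5}+\varepsilon$.*

*Proof* We may assume that $\varepsilon\le1$ is rational. The positive root of $5+\delta=(2k-1)(1+4/\delta)$ is
$$\delta_0=k-3+\sqrt{k^2+2k+5}\in(0.8,\,2k),$$
and at this root both sides equal $h(k)<2k+4$. Take a rational $\delta\in[\delta_0,\delta_0+\varepsilon/2]$, and run Algorithm 2.3 with $\varepsilon/(4k+10)$ in place of $\varepsilon$. By Theorem 3.1 the ratio is at most
$$\Big(1+\frac{\varepsilon}{4k+10}\Big)\Big(h(k)+\frac\varepsilon2\Big)\le h(k)+\varepsilon.$$
The running time is polynomial by Lemma 2.1. □

## 4 Discussion

The proof uses only minimum-cost flow, flow decomposition and the knapsack dynamic program. For $k=1$ it recovers the ratio $3+2\sqrt2+\varepsilon$ of Zhang et al. (2005). It does not reach the ratio $5+\varepsilon$ of Bansal et al. (2012), and we do not know whether an equally short argument with prices can do so.

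Inequality (9) also removes the induction from the analysis of the original algorithm of Du et al. (2010). On level $\ell$ their recursion replaces $c_{ji_\ell}$ by the length of a shortest path from $j$ to $i_\ell$ through the lower levels. This length lies between $c_{ji_\ell}$ and $c_{jp}$, so (9) still holds, however the levels are joined.

The dependence on $k$ enters only through (9), which allows a route to return to its client between consecutive levels. A natural next question is whether a priced search that treats the levels jointly can achieve a ratio independent of $k$.
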